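\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}
\title{Non-overshooting finite-time control of integrator chains under process noise, with the least growth of energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a chain of $n\ge2$ integrators with an $m$-dimensional output and exactly measured state. The input is corrupted by a bounded disturbance and by additive white noise of known intensity $\sigma^2$. The output starts in a given open convex cone and must not leave it. We construct a static feedback that, with probability one, respects this constraint and brings the whole state to the origin in finite time. The feedback is smooth while the output is inside the cone, is necessarily unbounded, and has a single gain, which need only exceed the disturbance bound. We prove that every causal control achieving this goal spends an energy of at least $(\sigma^2(mn^2-2+2\theta)-o(1))\ln(1/\eps)$ to reach accuracy $\eps$ in a homogeneous norm, and that our feedback attains this bound. Here $\theta$ is the persistence exponent of $(n-1)$-fold integrated Brownian motion in the cone. If overshoot is allowed, the best constant is $\sigma^2(mn^2-2)$. For the scalar double integrator the feedback is given explicitly by Airy functions, and the constant is $5\sigma^2/2$. We also show that the second-order sliding mode law of Ruderman and Efimov remains non-overshooting and finite-time convergent under such noise, with a constant of about $8\sigma^2$.
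\end{abstract}

\section{Introduction}

In landing, docking and machining, the set-point lies on the boundary of the region that the output may occupy. A regulator then has to arrive at a surface which it must never cross. For nonlinear plants, non-overshooting convergence was obtained by backstepping in \cite{KB}. Finite-time versions were derived by homogeneity in \cite{PK1} and, for conic constraints, in \cite{PK2}; time-varying gains are used in \cite{Abel}. In these designs the gains are adjusted to the initial state, or that state is restricted to an invariant cone. For the double integrator, Ruderman and Efimov \cite{RE} removed this dependence. Their sliding mode law, related to the quasi-continuous controllers of \cite{Levant}, adds to a relay a damping that is inversely proportional to the output. It has one gain and rejects bounded disturbances; see also \cite{RE2,RE3}. Its behavior under process noise was left open in \cite{RE}.

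White process noise changes the problem. It does not vanish at the target, and on short time scales it dominates every bounded control. For stochastic plants, \cite{LK} prevents overshoot of the mean output. Reciprocal barrier functions \cite{Clark} give invariance with probability one, but they work by preventing the state from reaching the boundary, which is where our target lies. Stochastic bridges \cite{CG} reach a point exactly, by time-varying feedback and without an output constraint. Two questions arise. Can a static feedback give exact, finite-time, non-overshooting convergence for almost every noise realization? If so, what does the absence of overshoot cost?

We answer both questions for integrator chains of every order $n\ge2$, with $m$ outputs confined to a convex cone. We assume matched additive noise of known intensity $\sigma^2$, exact state measurement and no input saturation. Such a feedback exists, and like the law of \cite{RE} it has one gain. The energy needed to reach accuracy $\eps$ grows as $\ln(1/\eps)$, and the least possible coefficient is
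\[
\sigma^2(mn^2-2)+2\sigma^2\theta .
\]
The first term is the cost of convergence itself. The second is the cost of forbidding overshoot. The number $\theta$ is the persistence exponent of the uncontrolled plant, a quantity long studied in probability and statistical physics \cite{Goldman,Sinai,BMS}. The lower bound holds along almost every trajectory of every causal controller that converges without overshoot, and the proposed feedback attains it. We also settle the process-noise question for the law of \cite{RE}, up to the time of convergence.

Taking the feedback to be the logarithmic gradient of a solution to a linear equation is the classical device of Doob \cite{Doob} and Fleming \cite{Fleming}. The closest earlier constructions concern once-integrated scalar Brownian motion. This process is conditioned to stay positive forever in \cite{GJW}, and to make a positive excursion of fixed duration in \cite{DBW}. Both rely on explicit formulas for that case. Here the required solution, which is singular at the origin, is constructed for all orders and cones. A shifted copy of it then serves as the certificate that no controller does better.

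Section \ref{s:2} formulates the problem and the feedback. Section \ref{s:3} proves convergence, the lower bound and optimality. Section \ref{s:4} treats the law of \cite{RE}, and Section \ref{s:5} concludes. The function that defines the feedback is constructed in the Appendix.

\section{Nonlinear feedback control}\label{s:2}

\subsection{Problem statement}

Let $n\ge2$, $m\ge1$, and $x=(x_1,\dots,x_n)$ with $x_i\in\R^m$ and output $y=x_1$. The plant is
\begin{equation}\label{sys}
\dd x_i=x_{i+1}\,\dd t\quad(i<n),\qquad \dd x_n=(u+d)\,\dd t+\sigma\,\dd W ,
\end{equation}
where $\sigma>0$ and $W$ is a standard Brownian motion in $\R^m$ on a filtered probability space. The disturbance $d$ is any progressively measurable process with $|d|\le D$, so it may react to the past of the state and of the noise. An \emph{admissible control} is a progressively measurable process $u$, defined and locally square integrable on $[0,T)$ for some stopping time $T$. Dynamic, time-varying and randomized controllers are included.

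Fix a nonempty open convex cone $C\subsetneq\R^m$, put $\X=\{x:x_1\in C\}$, and let $x(0)\in\X$ be given. A trajectory \emph{converges without overshoot} if
\[
T<\infty,\qquad y(t)\in\overline C\ \text{ for all }t<T,\qquad \lim_{t\uparrow T}x(t)=0 .
\]
The usual scalar problem has $C=(0,\infty)$, negative initial outputs being handled by symmetry. For $m>1$ the cone is an approach corridor. The task ends at $T$: no integrable control can hold $x$ at zero, because $x_n$ has nonzero quadratic variation. Operation for all time near the origin is treated in Proposition \ref{p:hold}.

Accuracy is measured with the dilation and homogeneous norm that match the scaling of the noise:
\[
\delta_rx=\bigl(r^{n-i+1/2}x_i\bigr)_{i=1}^n,\qquad \rho(x)=\max_i|x_i|^{1/(n-i+1/2)} .
\]
Thus $\rho(\delta_rx)=r\rho(x)$ and $\det\delta_r=r^Q$ with $Q=mn^2/2$. The time and the energy needed for accuracy $\eps$ are
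\[
T_\eps=\inf\{t<T:\rho(x(t))\le\eps\},\qquad \mathcal E_\eps=\int_0^{T_\eps}|u|^2\,\dd t ,
\]
where $\inf\emptyset=\infty$.

The solution of \eqref{sys} with $u=d=0$ is called the \emph{free motion} and is denoted by $X_t$. We write $\PP_x$ and $\E_x$ when it starts at $x$, and $\tau$ for its exit time from $\X$. Its generator is
\[
L=\sum_{i<n}x_{i+1}\cdot\nabla_{x_i}+\frac{\sigma^2}{2}\Delta_{x_n}.
\]
Let $Y$ be the output of the free motion started at the origin. The \emph{persistence exponent} $\theta=\theta(n,C)$ and the number $\alpha$ are
\begin{equation}\label{theta}
\theta=-\lim_{t\to\infty}\frac{\ln\PP\bigl(Y(s)\in C\text{ for }1\le s\le t\bigr)}{\ln t},\qquad \alpha=Q-1+\theta .
\end{equation}
The Appendix shows that the limit exists in $(0,\infty)$. For $m=1$ and $n=2$ it equals $1/4$ \cite{Goldman,Sinai}. For $m=1$ it is nonincreasing in $n$ \cite{AD} and tends to $3/16$; see \cite{PS,AK}.

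Below, $c$ denotes positive constants that may depend on the fixed data, including $x(0)$. They do not depend on the accuracy, on the process $d$, or on the choice of an admissible control.

\subsection{Control law}

Lemma \ref{l:K} in the Appendix provides smooth functions $K_\gamma:\X\to(0,\infty)$, $\gamma\ge0$, with three properties.
\begin{itemize}
\item[(K1)] $LK_\gamma=\dfrac{\gamma^2}{2\sigma^2}K_\gamma$ on $\X$.
\item[(K2)] $K_0(\delta_rx)=r^{-\alpha}K_0(x)$, and $K_\gamma\le K_0\le c\rho^{-\alpha}$ on $\X$.
\item[(K3)] For every starting point in $\X$, $K_0(X_t)\to0$ as $t\uparrow\tau$, almost surely on $\{\tau<\infty,\ X_\tau\ne0\}$.
\end{itemize}
Given any such family, the proposed control on $\X$ is
\begin{equation}\label{ctrl}
u=\sigma^2\,\nabla_{x_n}\ln K_\gamma(x),\qquad \gamma>D .
\end{equation}
It pushes the state toward larger values of $K_\gamma$. This function vanishes where the free motion would overshoot, and it can be large only near the origin. For orientation, in the first-order scalar case the decaying solution of (K1) is $e^{-\gamma x/\sigma^2}$, and \eqref{ctrl} reduces to the ordinary relay.

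\subsection{Example: the double integrator}

Let $n=2$, $m=1$, $C=(0,\infty)$, so that $\alpha=5/4$. With $\Ai$ the Airy function, set
\[
w=(6\sigma^2x_1)^{1/3},\qquad \xi=\frac{x_2}{w},\qquad z=\xi^2+\frac{\gamma w}{\sigma^2},\qquad R=-\frac{\Ai'}{\Ai}.
\]
The next formula was suggested by the half-range Airy expansions of \cite{MW,Burk}. We verify it directly.

\begin{prop}\label{p:airy}
For the scalar double integrator, (K1)--(K3) hold for
\begin{equation}\label{airyK}
K_\gamma(x)=w^{-5/2}\exp\Bigl(\frac23\xi^3-\frac{\gamma x_2}{\sigma^2}\Bigr)\bigl(-\Ai'(z)-\xi\Ai(z)\bigr).
\end{equation}
The corresponding control is
\begin{equation}\label{airyu}
u=-\gamma+\frac{\sigma^2}{w}\left(2\xi^2+\frac{2\xi^2R(z)-2\xi z-1}{R(z)-\xi}\right).
\end{equation}
\end{prop}

\begin{proof}
Dividing $x$ and $\gamma$ by $\sigma$, we may take $\sigma=1$. Put $\eta=\gamma w$, $A=\Ai(z)$, $A'=\Ai'(z)$ and $\Phi(\xi,\eta)=-A'-\xi A$, where $z=\xi^2+\eta$. For $z\ge0$ we have $A'<0<A$ and $A'^2-zA^2=\int_z^\infty\Ai^2>0$. Hence $R(z)>\sqrt z\ge|\xi|$, and $\Phi>0$.

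In the coordinates $(w,\xi)$ we have $2w^2L=\partial_\xi^2+4\xi(w\partial_w-\xi\partial_\xi)$. Substituting $K_\gamma=w^{-5/2}e^{2\xi^3/3-\eta\xi}\Phi$ turns (K1) into
\[
\Phi_{\xi\xi}-2\eta\Phi_\xi+4\xi\eta\Phi_\eta=(4\xi^2z+6\xi)\Phi .
\]
This identity holds, since $\Ai''(z)=zA$ gives
\[
\Phi_\eta=-zA-\xi A',\qquad \Phi_\xi=2\xi\Phi_\eta-A,\qquad \Phi_{\xi\xi}=(4\xi^2z+6\xi)\Phi-2\eta A .
\]
The same relations give \eqref{airyu}. They also give $\Phi_\eta-\xi\Phi=-\eta A\le0$, so $K_\gamma\le K_0$.

The function $K_0$ is homogeneous of degree $-5/4$. As $z\to\infty$, $\Ai(z)\sim e^{-2z^{3/2}/3}/(2\sqrt\pi z^{1/4})$ and $R(z)=\sqrt z+O(1/z)$. Therefore $w^{5/2}K_0$ is $O(\xi^{-5/2})$ as $\xi\to+\infty$, and $O(|\xi|^{1/2}e^{-4|\xi|^3/3})$ as $\xi\to-\infty$. It follows that $K_0\le c\max(w,|x_2|)^{-5/2}\le c\rho^{-5/4}$, which completes (K2). A nonzero exit point has $x_1=0$ and $x_2<0$, so the second estimate gives (K3).
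\end{proof}

For fixed $x$ and $\gamma>0$, the value of \eqref{airyu} tends, as $\sigma\to0$, to
\[
-\gamma-\frac{x_2}{3x_1}\Bigl(\sqrt{x_2^2+6\gamma x_1}-x_2\Bigr).
\]
On $x_1>0$ the law of \cite{RE} reads
\begin{equation}\label{RElaw}
u=-\gamma-\frac{|x_2|x_2}{x_1}.
\end{equation}
Both consist of a relay and a damping term with the output in the denominator.

\section{Analysis}\label{s:3}

We first relate the closed loop to the free motion, and then prove convergence. The energy is bounded next, from below for all controls and from above for \eqref{ctrl}. All proofs take $\sigma=1$. The general case follows on dividing $x,u,d,\gamma$ by $\sigma$, which changes $\rho$ by a bounded factor only.

Besides It\^o's formula and Girsanov's theorem, we use two facts on continuous local martingales \cite{RY}. A nonnegative one satisfies $\PP(\sup M\ge a)\le M_0/a$. Any one, $N$, is a time-changed Brownian motion; so it stays bounded while $\langle N\rangle$ does, and $N=o(\langle N\rangle)$ when $\langle N\rangle\to\infty$.

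\subsection{Existence of solutions}

Exhaust $\X$ by increasing open sets that contain $x(0)$ and have compact closure in $\X$. Let $S_j$ be the exit times from these sets. The feedback \eqref{ctrl} is smooth on $\X$. Hence the closed loop has a unique solution on $[0,T)$, where $T=\lim S_j$. On this interval $y(t)\in C$ and $u(t)$ is continuous. By (K1) and It\^o's formula,
\begin{equation}\label{ito}
\dd\ln K_\gamma(x(t))=\Bigl(\frac{\gamma^2}{2}+\frac{|u|^2}{2}+u\cdot d\Bigr)\dd t+u\cdot\dd W .
\end{equation}
Write $\PP^d$ for the law of the closed loop with disturbance $d$, and $\PP^0,\E^0$ when $d=0$. The symbols $S_j$ and $T_\eps$ are also used for the free motion.

\begin{prop}
Let $\sigma=1$ and $S=t\wedge S_j$. For every nonnegative functional $G$ of the path up to time $S$,
\begin{equation}\label{doob}
\E^0G=\frac{1}{K_\gamma(x(0))}\,\E_{x(0)}\bigl[e^{-\gamma^2S/2}K_\gamma(X_S)\,G\bigr].
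\end{equation}
For every $q>1$ and every event $B$ determined by the closed-loop path up to time $t$,
\begin{equation}\label{holder}
\PP^d(B)\le\PP^0(B)^{1-1/q}\,e^{(q-1)D^2t/2}.
\end{equation}
\end{prop}

\begin{proof}
By (K1), the process $e^{-\gamma^2t/2}K_\gamma(X_t)/K_\gamma(x(0))$ is the stochastic exponential of $\int u(X)\cdot\dd W$. The integrand is bounded up to $S_j$, so Girsanov's theorem gives \eqref{doob}.

Next, let $\overline\PP$ be the equivalent measure under which $W+\int d\,\dd s$ is a Brownian motion on $[0,t]$. Under $\overline\PP$ the state has the law $\PP^0$. The density $\Lambda$ of the original measure with respect to $\overline\PP$ is a stochastic exponential with integrand bounded by $D$. Hence $\overline\E\Lambda^q\le e^{q(q-1)D^2t/2}$, and H\"older's inequality gives \eqref{holder}.
\end{proof}

\subsection{Finite-time convergence}

It remains to show that the solution ends in finite time, and that it can end only at the origin.

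\begin{thm}\label{t:conv}
Let $\gamma>D$. For every $x(0)\in\X$ and every disturbance with $|d|\le D$, almost every trajectory of \eqref{sys}, \eqref{ctrl} converges without overshoot. Moreover,
\begin{equation}\label{tail}
\PP^d(T>t)\le\frac{K_0(x(0))}{K_\gamma(x(0))}\exp\Bigl(-\frac{(\gamma-D)^2}{2\sigma^2}\,t\Bigr).
\end{equation}
\end{thm}

\begin{proof}
Since $LK_0=0$, we have $\E_{x(0)}K_0(X_{t\wedge S_j})=K_0(x(0))$. Apply \eqref{doob} to the event $\{S_j>t\}$, use $K_\gamma\le K_0$, and let $j\to\infty$. This gives
\[
\PP^0(T>t)\le e^{-\gamma^2t/2}K_0(x(0))/K_\gamma(x(0)).
\]
For $D>0$, use \eqref{holder} with $q=\gamma/D$. Since $K_0/K_\gamma\ge1$ and $\gamma^2(1-1/q)-(q-1)D^2=(\gamma-D)^2$, we obtain \eqref{tail}. In particular $T<\infty$ almost surely.

Now let $d=0$ and $0<\eps<\rho(x(0))$. By \eqref{doob},
\[
\PP^0(S_j\le t\wedge T_\eps)\le c\,\E_{x(0)}\bigl[K_0(X_{S_j});\,S_j\le t\wedge T_\eps\bigr].
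\]
The integrand is at most $c\eps^{-\alpha}$ by (K2). If a free path satisfies $S_j\le t\wedge T_\eps$ for all $j$, then $S_j\uparrow\tau\le t$ and $\rho(X_\tau)\ge\eps$. So the integrand tends to zero almost surely, by (K3). Bounded convergence yields $\PP^0(T\le t,\ T_\eps=\infty)=0$. As $t$ and $\eps$ are arbitrary, and $x(t)\ne0$ before $T$,
\[
\liminf_{t\uparrow T}\rho(x(t))=0\quad\text{almost surely}.
\]
On a path with $\int_0^T|u|^2\dd t<\infty$, equation \eqref{sys} shows that $x(t)$ has a limit at $T$, which must be zero. On a path with $\int_0^T|u|^2\dd t=\infty$, the drift in \eqref{ito} dominates the martingale. Then $K_\gamma(x(t))\to\infty$, and $x(t)\to0$ by (K2).

Thus $\{T\le t,\ x(s)\not\to0\text{ as }s\uparrow T\}$ is a null event for $\PP^0$. By \eqref{holder} it is null for every $\PP^d$.
\end{proof}

\subsection{Control energy}

The next result concerns all controllers.

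\begin{thm}\label{t:low}
Let $x(0)\in\X$, $|d|\le D$, and let $u$ be any admissible control. Almost surely on the event that the trajectory converges without overshoot,
\begin{equation}\label{low}
\liminf_{\eps\to0}\frac{\mathcal E_\eps}{\ln(1/\eps)}\ \ge\ 2\alpha\sigma^2=\sigma^2(mn^2-2+2\theta).
\end{equation}
If this event has probability one, then for all $\eps\in(0,1]$
\begin{equation}\label{lowE}
\E\int_0^{T_\eps}|u+d|^2\dd t\ \ge\ 2\alpha\sigma^2\ln\frac1\eps-c .
\end{equation}
\end{thm}

\begin{proof}
Fix $v\in C$ and put $\bar v=(v,0,\dots,0)$. Convexity gives $\overline C+C\subset C$. Hence
\[
H_\eps(x)=K_0(x+\delta_\eps\bar v)
\]
is smooth and positive in a neighborhood of $\overline\X$. The operator $L$ commutes with translations of $x_1$, so $LH_\eps=0$. The set $\{x+\bar v:x\in\overline\X,\ \rho(x)\le1\}$ is a compact subset of $\X$. By homogeneity and continuity there are $c_0,c_1>0$ such that, for $\eps\le1$,
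\begin{equation}\label{H}
H_\eps\ge c_0\eps^{-\alpha}\ \text{ on }\overline\X\cap\{\rho\le\eps\},\qquad H_\eps(x(0))\le c_1 .
\end{equation}
Define
\[
N_t=\int_0^t(u+d)\cdot\dd W,\qquad M^\eps_t=H_\eps(x(t))\exp\bigl(-N_t-\tfrac12\langle N\rangle_t\bigr),
\]
both stopped when $y$ leaves $\overline C$. In It\^o's product rule, the drift $(u+d)\cdot\nabla_{x_n}H_\eps$ of the first factor cancels against the cross variation. So $M^\eps$ is a nonnegative local martingale on $[0,T)$, whatever the control.

Take $\eps_j=e^{-j}$. Then $\PP(\sup M^{\eps_j}\ge c_1j^2)\le j^{-2}$. By the Borel--Cantelli lemma and \eqref{H}, almost every trajectory that converges without overshoot satisfies, for all large $j$,
\[
N_{T_{\eps_j}}+\tfrac12\langle N\rangle_{T_{\eps_j}}\ge\alpha j-2\ln j-\ln(c_1/c_0).
\]
This forces $\langle N\rangle_{T_{\eps_j}}\to\infty$. The first term is then negligible, and $\liminf\langle N\rangle_{T_{\eps_j}}/j\ge2\alpha$. The square roots of $\mathcal E_\eps$ and $\langle N\rangle_{T_\eps}$ differ by at most $D\sqrt T$. Since $\mathcal E_\eps$ is monotone in $\eps$, \eqref{low} follows.

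For \eqref{lowE} we may assume $\E\langle N\rangle_{T_\eps}<\infty$, so that $\E N_{T_\eps}=0$. Fatou's lemma gives $\E M^\eps_{T_\eps}\le c_1$. By Jensen's inequality and \eqref{H},
\[
\ln c_1\ge\E\ln M^\eps_{T_\eps}\ge\ln c_0+\alpha\ln(1/\eps)-\tfrac12\E\langle N\rangle_{T_\eps}. \qedhere
\]
\end{proof}

The threshold is abrupt: a controller whose energy coefficient stays below $2\alpha\sigma^2$ succeeds with probability zero. This applies in particular to every bounded control. We now show that \eqref{ctrl} works exactly at the threshold, and that its fuel consumption $\int_0^T|u|\,\dd t$ is finite.

\begin{thm}\label{t:opt}
Under the assumptions of Theorem \ref{t:conv}, the control \eqref{ctrl} satisfies, almost surely,
\begin{equation}\label{opt}
\lim_{\eps\to0}\frac{\mathcal E_\eps}{\ln(1/\eps)}=\sigma^2(mn^2-2+2\theta),\qquad \int_0^T|u|^p\dd t<\infty\quad(0<p<2).
\end{equation}
It also attains \eqref{lowE} up to an additive constant: for all $\eps\in(0,1]$,
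\begin{equation}\label{optE}
\E\int_0^{T_\eps}|u+d|^2\dd t\le2\alpha\sigma^2\ln\frac1\eps+c .
\end{equation}
\end{thm}

\begin{proof}
We may assume $\eps<\rho(x(0))$. By (K2), $\ln K_\gamma(x(t))\le\alpha\ln(1/\eps)+c$ for $t\le T_\eps$. The drift in \eqref{ito} equals $\frac12|u+d|^2+\frac12(\gamma^2-|d|^2)$, which is at least $\frac12|u+d|^2$. Take expectations at $t\wedge S_j\wedge T_\eps$ and let $t,j\to\infty$. This gives \eqref{optE}.

By Theorem \ref{t:low}, $\mathcal E_\eps\to\infty$. Hence $\int_0^{T_\eps}u\cdot\dd W=o(\mathcal E_\eps)$, and $|\int_0^{T_\eps}u\cdot d\,\dd t|\le D\sqrt{T\mathcal E_\eps}=o(\mathcal E_\eps)$. Integrating \eqref{ito} gives $(\frac12+o(1))\mathcal E_\eps\le\alpha\ln(1/\eps)+c$. Together with \eqref{low}, this proves the limit in \eqref{opt}.

By \eqref{holder}, it suffices to prove the integrability of $|u|^p$ for $d=0$. We first bound the time that the free motion spends near the origin. The maximal inequality for $M^\eps$ with $u=d=0$, combined with \eqref{H}, gives $\PP_{x(0)}(T_\eps<\tau)\le c\eps^\alpha$. From any starting point, the density of $X_t$ is at most $ct^{-Q}$. So the mean time spent in $\{\rho\le\eps\}$ is at most $\int_0^\infty\min\{1,c(\eps/t)^Q\}\dd t=c\eps$. The strong Markov property yields
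\[
\int_0^\infty\PP_{x(0)}\bigl(\rho(X_t)\le\eps,\ t<\tau\bigr)\dd t\le c\eps^{\alpha+1},\qquad \eps>0 .
\]
By (K2), $K_\gamma\ge2^j$ implies $\rho\le c2^{-j/\alpha}$. Hence, by \eqref{doob}, the mean time that the closed loop spends in $\{2^j\le K_\gamma<2^{j+1}\}$ is at most $c2^j2^{-j(\alpha+1)/\alpha}=c2^{-j/\alpha}$. Since $\E^0T<\infty$, summation over $j\ge0$ gives
\[
\E^0\int_0^TK_\gamma^{\,b}\,\dd t<\infty\qquad(0<b<1/\alpha).
\]
For $0<\beta<1$, \eqref{ito} shows that the drift of the positive process $K_\gamma^{-\beta}$ is at most $-\frac12\beta(1-\beta)K_\gamma^{-\beta}|u|^2$. Therefore $\E^0\int_0^TK_\gamma^{-\beta}|u|^2\dd t<\infty$. Finally,
\[
|u|^p\le K_\gamma^{-\beta}|u|^2+K_\gamma^{\beta p/(2-p)},
\]
and it remains to choose $\beta$ with $\beta p/(2-p)<1/\alpha$.
\end{proof}

\begin{rem}[The cost of forbidding overshoot]\label{r:free}
Drop the output constraint and take $\X=\R^{mn}\setminus\{0\}$. Let $p_t$ be the Gaussian transition density of the free motion. The functions $K_\gamma(x)=\int_0^\infty e^{-\gamma^2t/(2\sigma^2)}p_t(x,0)\,\dd t$ satisfy (K1) and (K2) with $\alpha=Q-1$, and (K3) is void. The proofs of Theorems \ref{t:conv}--\ref{t:opt} apply for $\eps<\rho(x(0))$, with $H_\eps=K_0$ and $M^\eps$ stopped at $T_\eps$. Thus the least coefficient without the constraint is $\sigma^2(mn^2-2)$, and the constraint adds exactly $2\sigma^2\theta$. For a scalar output, the values quoted after \eqref{theta} place this addition between $3\sigma^2/8$ and $\sigma^2/2$ at every order.
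\end{rem}

\begin{rem}
The proofs use only (K1)--(K3), so any two families with these properties have the same $\alpha$. Comparing Proposition \ref{p:airy} with Lemma \ref{l:K} therefore recovers the classical value $\theta=1/4$. This is an independent check of the constants.
\end{rem}

\subsection{Operation near the origin}

If the plant must run indefinitely, one can switch at time $T_\mu$ from \eqref{ctrl} to the following feedback.

\begin{prop}\label{p:hold}
For every sufficiently small $\mu>0$ there is a smooth static feedback on $\X$ with the following property. For all $x(0)\in\X$ and $|d|\le D$, almost surely $y(t)\in C$ for all $t\ge0$, and
\[
\limsup_{t\to\infty}\E\,\rho(x(t))^{\alpha/2}\le c\mu^{\alpha/2},
\]
with $c$ independent of $\mu$ and $x(0)$.
\end{prop}

\begin{proof}
The process $\delta_{1/\mu}x(\mu t)$ obeys \eqref{sys} with $u,d$ multiplied by $\sqrt\mu$. So it suffices to treat $\mu=1$ and $D\le1$. Take $f,F$ from Lemma \ref{l:K} and put $u=\nabla_{x_n}\ln F$. The ratio $f/F$ is bounded, because $f$ has compact support in $\X$. Formula \eqref{doob} now holds with the weight
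\[
\frac{F(X_S)}{F(x(0))}\exp\int_0^S\Bigl(\frac fF(X_s)-2\Bigr)\dd s ,
\]
which is bounded for $S\le t$. Theorem \ref{t:low} with $u=d=0$ shows that $X_\tau\ne0$ almost surely on $\{\tau<\infty\}$. Since $F\le K_0$, (K3) and bounded convergence give $\PP^0(S_j\le t)\to0$. Inequality \eqref{holder} holds for this feedback as well, so $T=\infty$ almost surely for every $d$.

The drift of $V=F^{-1/2}$ is
\[
V\Bigl(-1+\frac f{2F}-\frac{|u|^2}{8}-\frac{u\cdot d}{2}\Bigr)\le V\Bigl(-1+\frac f{2F}+\frac{|d|^2}{2}\Bigr)\le-\frac V2+c .
\]
Localization and Fatou's lemma give $\E V(x(t))\le e^{-t/2}V(x(0))+2c$. The claim follows, since $\rho^{\alpha/2}\le cV$ by (K2).
\end{proof}

\section{Comparison with the second-order sliding mode law}\label{s:4}

The law \eqref{RElaw} does not use the value of $\sigma$. It nevertheless solves the problem for every noise intensity, at a higher cost. As in \cite{RE}, the proof rescales time by a power of the output; here the power is dictated by the noise.

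\begin{thm}\label{t:RE}
Let $n=2$, $m=1$, $C=(0,\infty)$, $\sigma>0$ and $\gamma\ge D$. For every $x(0)\in\X$ and $|d|\le D$, almost every trajectory of \eqref{sys}, \eqref{RElaw} converges without overshoot and satisfies
\[
\lim_{\eps\to0}\frac{\mathcal E_\eps}{\ln(1/\eps)}=\frac94\cdot\frac{1+2^{-5/3}}{1-2^{-2/3}}\,\sigma^2\approx7.996\,\sigma^2 .
\]
\end{thm}

\begin{proof}
Let $[0,T)$ be the maximal interval of existence in $\X$. Put $\zeta=x_2x_1^{-1/3}$ and $\dd s=x_1^{-2/3}\dd t$. Then
\[
\dd\ln x_1=\zeta\,\dd s,\qquad \dd\zeta=\bigl(h(\zeta)-(\gamma-d)x_1^{1/3}\bigr)\dd s+\dd B,\qquad h(\zeta)=-|\zeta|\zeta-\frac{\zeta^2}{3},
\]
where $B$ is a Brownian motion in the time $s$, extended to all $s\ge0$ if necessary.

Let $\bar\zeta$ solve $\dd\bar\zeta=h(\bar\zeta)\dd s+\dd B$ with the same initial value. This scalar diffusion is ergodic. Its invariant density is proportional to $e^{-8\zeta^3/9}$ for $\zeta\ge0$ and to $e^{-4|\zeta|^3/9}$ for $\zeta\le0$. Denote its moments by $\nu_j$. From $\int_0^\infty\zeta^je^{-a\zeta^3}\dd\zeta=\frac13\Gamma(\frac{j+1}{3})a^{-(j+1)/3}$ we get
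\begin{equation}\label{mom}
\nu_1<0,\qquad \frac{\nu_4}{|\nu_1|}=\frac32\cdot\frac{1+2^{-5/3}}{1-2^{-2/3}} .
\end{equation}
The invariant mean of $h$ is zero. The equation for $\bar\zeta$ and the ergodic theorem therefore give $\bar\zeta(s)=o(s)$.

The difference $e=\bar\zeta-\zeta$ is absolutely continuous. Since $h'(\zeta)\le-\frac43|\zeta|$ and $0\le\gamma-d\le2\gamma$,
\[
e\ge0,\qquad \frac{\dd e}{\dd s}\le-\frac{e^2}{3}+2\gamma x_1^{1/3},\qquad x_1(s)\le x_1(0)\exp\int_0^s\bar\zeta .
\]
On bounded intervals of $s$ these inequalities bound $\zeta$ and $\ln x_1$, so the state stays in a compact subset of $\X$. Hence $s$ ranges over all of $[0,\infty)$. Since $\nu_1<0$, $x_1$ decays exponentially in $s$. Consequently $T=\int_0^\infty x_1^{2/3}\dd s<\infty$ and $e\to0$.

It follows that $\zeta=o(s)$, and that the time averages of $\zeta$ and $\zeta^4$ tend to $\nu_1$ and $\nu_4$. Now $\rho=x_1^{2/3}\max(1,\zeta^2)$, so $\ln(1/\rho)\sim\frac23|\nu_1|s$, and $x\to0$. Also $u^2\dd t=(|\zeta|\zeta+\gamma x_1^{1/3})^2\dd s$, so the energy is asymptotic to $\nu_4s$. The limit equals $3\nu_4/(2|\nu_1|)$, and \eqref{mom} completes the proof.
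\end{proof}

For the scalar double integrator, the almost sure limits of $\mathcal E_\eps/(\sigma^2\ln(1/\eps))$ compare as follows.
\begin{center}
\begin{tabular}{|l|c|}\hline
Best possible when overshoot is allowed (Remark \ref{r:free}) & $2$\\\hline
Best possible without overshoot, attained by \eqref{airyu} & $5/2$\\\hline
Sliding mode law \eqref{RElaw} of \cite{RE} & $\approx7.996$\\\hline
\end{tabular}
\end{center}

\section{Summary}\label{s:5}

For integrator chains of order $n\ge2$ with matched white noise and bounded disturbances, a static feedback with one gain $\gamma>D$ brings the state to the origin in finite time, with probability one, while the output stays in a given convex cone. The settling time has an exponential tail and the fuel consumption is finite. The energy grows logarithmically with the accuracy, with the least coefficient that any causal controller can have, namely $\sigma^2(mn^2-2+2\theta)$. The second-order law of \cite{RE} achieves the same kind of convergence without knowing $\sigma$, with a coefficient about $3.2$ times the optimum.

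The proposed feedback needs the exact state, the noise intensity and an unsaturated input. It is explicit for the scalar double integrator; in the general case it is defined through the principal eigenfunction of a linear integral operator. Measurement noise and sampled implementation are not treated here.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The construction uses Lamperti's passage from a self-similar process to a stationary one, which is standard in persistence problems \cite{BMS,AK}. It also uses three classical results.
\begin{itemize}
\item \emph{Jentzsch's theorem} \cite[Ch.~V, \S\S5--6]{Schaefer}. Let a compact integral operator on $L^2$ have an almost everywhere positive kernel. Then its spectral radius is a positive, algebraically simple eigenvalue, larger than the modulus of every other eigenvalue. The corresponding eigenfunctions of the operator and of its adjoint can be chosen positive almost everywhere.
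\item \emph{H\"ormander's theorem} \cite{Hor}. The coordinate fields of $x_n$ and their repeated brackets with the drift of $L$ span $\R^{mn}$. Hence, for constant $\lambda$, a distribution $K$ is smooth wherever $(L-\lambda)K$ is smooth.
\item Every right-continuous martingale of a Brownian filtration is almost surely continuous \cite[Ch.~V, \S3]{RY}.
\end{itemize}

\begin{lem}\label{l:K}
Let $n\ge2$ and let $C\subsetneq\R^m$ be a nonempty open convex cone. The limit $\theta$ in \eqref{theta} exists in $(0,\infty)$, and there are smooth positive functions $K_\gamma$, $\gamma\ge0$, on $\X$ satisfying (K1)--(K3). For $\sigma=1$ there are also a nonnegative $f\in C_c^\infty(\X)$ and a bounded smooth $F$ with $0<F\le K_0$ and $LF=2F-f$.
\end{lem}

\begin{proof}
Take $\sigma=1$.

\emph{Step 1: the free motion stopped at the boundary.}
Let $p_t(x,z)$ be the nondegenerate Gaussian transition density of $X$, and let $Jx=(x_1,-x_2,x_3,\dots)$. Then
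\begin{equation}\label{sym}
p_t(x,z)=t^{-Q}p_1(\delta_{1/t}x,\delta_{1/t}z),\qquad p_t(x,z)=p_t(Jz,Jx).
\end{equation}
The first identity is Brownian scaling. For the second, note that up to a term depending only on $t$, $-2\ln p_t(x,z)$ is the least value of $\int_0^t|y^{(n)}|^2$ over paths joining $x$ to $z$. Time reversal preserves this integral. Both $J$ and $\delta_r$ preserve $\X$.

Put $\Pi_t\varphi(x)=\E_x[\varphi(X_t);\,t<\tau]$. The kernel of $\Pi_t$ is $p_t(x,z)$ times the probability that the Gaussian bridge from $x$ to $z$ stays in $\X$. This probability is positive for all $x,z\in\X$. Indeed, since $C$ is open and convex, some smooth output path in $C$ has the end data $x$ and $z$. It differs from the mean of the bridge by a Cameron--Martin function, so each of its uniform neighborhoods has positive probability.

Let $P_t$ be the transition operator without stopping, and let $\varphi$ be bounded and extended by zero outside $\X$. Gaussian tail bounds give $|\Pi_s\varphi-P_s\varphi|\le\|\varphi\|_\infty\PP_x(\tau\le s)=\|\varphi\|_\infty\,o(s)$, uniformly on compact subsets of $\X$. This has two consequences. First, for $t>0$ the function $\Pi_t\varphi$ is the locally uniform limit of $P_s\Pi_{t-s}\varphi$ as $s\to0$, and so is continuous. Second, every $\psi\in C_c^\infty(\X)$ satisfies $P_s^*\psi=\psi+sL^*\psi+o(s)$ in $L^1$, and therefore
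\begin{equation}\label{weak}
\frac{\dd}{\dd t}\int\psi\,\Pi_t\varphi\,\dd x=\int(L^*\psi)\,\Pi_t\varphi\,\dd x .
\end{equation}

\emph{Step 2: a compact operator.}
The function $g(x)=p_1(x,0)$ is a centered Gaussian density. For $0<a<1$ define on $L^2(\X,g\,\dd x)$
\begin{equation}\label{U}
(U_a\phi)(x)=\frac1{g(x)}\,\Pi_{1-a}\bigl[a^{-Q}(g\phi)\circ\delta_{1/a}\bigr](x).
\end{equation}
Scaling and the Markov property give $U_aU_b=U_{ab}$, pointwise on nonnegative functions.

Let $X^\circ$ be the free motion from the origin and put $Z_a=J\delta_{1/a}X^\circ_a$. Every $Z_a$ has density $g$. Multiplying transition densities and using \eqref{sym}, we see that $(JX^\circ_{1-t})_{0\le t\le1-a}$ has the law $\int\PP_x\,\dd x$ weighted by $p_a(X_{1-a},0)$. Since $p_a(\cdot,0)=a^{-Q}g\circ\delta_{1/a}$, it follows that
\begin{equation}\label{UZ}
(U_a\phi)(x)=\E\bigl[\phi(Z_a);\ Z_s\in\X\text{ for }a\le s\le1\ \big|\ Z_1=x\bigr].
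\end{equation}
Thus $U_a$ is a contraction and, by scaling,
\[
\langle1,U_a1\rangle=\PP\bigl(Y(s)\in C\text{ for }1\le s\le1/a\bigr).
\]
The pair $(Z_1,Z_a)$ is a nondegenerate Gaussian vector. Let $\pi_a$ be its density and $r_i\in[0,1)$ its canonical correlations. The kernel of $U_a$ with respect to $g(z)\dd z$ is positive and at most $\pi_a(x,z)/(g(x)g(z))$. In canonical coordinates a Gaussian integration gives
\[
\iint\frac{\pi_a(x,z)^2}{g(x)g(z)}\,\dd x\,\dd z=\prod_i\frac1{1-r_i^2}<\infty .
\]
So $U_a$ is a Hilbert--Schmidt operator.

Apply Jentzsch's theorem to $U=U_{1/2}$. Write its spectral radius as $2^{-\theta}$, and let $\phi>0$ be the eigenfunction. Then $2^{j\theta}\langle1,U^j1\rangle$ has a positive limit. By monotonicity in $t$, the limit in \eqref{theta} exists and equals this $\theta$. Also $\theta>0$: the event $\{Z_{1/2}\in\X,\ Z_1\notin\X\}$ has positive probability, so \eqref{UZ} gives $\langle1,U\phi\rangle<\langle1,\phi\rangle$.

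\emph{Step 3: a self-similar solution.}
Each $U_a$ commutes with $U$, so $U_a\phi=\chi(a)\phi$ by simplicity of the eigenvalue. The function $\chi$ is multiplicative, takes values in $(0,1]$, and has $\chi(1/2)=2^{-\theta}$. Hence $\chi(a)=a^\theta$. Choose the version of $\phi$ given pointwise by $2^\theta U\phi$. Then $U_a\phi=a^\theta\phi$ at every point of $\X$.

Put $k=g\phi$, which is positive everywhere on $\X$. The Cauchy--Schwarz inequality, the boundedness of $p_{1/2}$ and the Chapman--Kolmogorov equation give
\[
k(x)\le2^\theta\|\phi\|\Bigl(\int p_{1/2}(x,z)^2p_{1/2}(z,0)\,\dd z\Bigr)^{1/2}\le c\,g(x)^{1/2}.
\]
Define $k_t(x)=t^{-\alpha-1}k(\delta_{1/t}x)$, where $\alpha+1=Q+\theta$. By \eqref{U}, the eigenvalue equation reads $\Pi_{1-a}k_a=k_1$. Rescaling it, and using $|z|^2\ge\rho(z)-1$ in the bound on $k$, we obtain for some $c'>0$
\begin{equation}\label{kt}
\Pi_sk_t=k_{s+t},\qquad 0<k_t(x)\le c\,t^{-\alpha-1}e^{-c'\rho(x)/t}.
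\end{equation}
By Step 1, $k$ is continuous. So $k_t(x)$ is jointly continuous in $(t,x)$.

\emph{Step 4: the functions $K_\gamma$.}
Set
\[
K_\gamma(x)=\int_0^\infty e^{-\gamma^2t/2}k_t(x)\,\dd t .
\]
By \eqref{kt} and the definition of $k_t$, these functions are positive and continuous and satisfy (K2). Moreover $k_t\to0$ locally uniformly on $\X$, both as $t\to0$ and as $t\to\infty$. Integrating by parts in $t$ and using \eqref{weak} gives $LK_\gamma=\frac12\gamma^2K_\gamma$ in the sense of distributions. H\"ormander's theorem then gives smoothness and (K1).

To prove (K3), fix $s>0$. By \eqref{kt}, the process $k_{s-t}(X_t)\mathbf 1_{\{t<\tau\}}$, $0\le t<s$, is a right-continuous martingale of the filtration of $W$. It is therefore continuous. On $\{\tau<s\}$ it vanishes at time $\tau$, so $k_{s-t}(X_t)\to0$ as $t\uparrow\tau$. By Fubini's theorem, almost every path has this property for almost every $s>\tau$. On such a path with $\tau<\infty$ and $X_\tau\ne0$, write
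\[
K_0(X_t)=\int_t^\tau k_{s-t}(X_t)\,\dd s+\int_\tau^\infty k_{s-t}(X_t)\,\dd s .
\]
For $t$ near $\tau$, $\rho(X_t)$ is bounded away from zero. By \eqref{kt}, the integrand is then at most a path-dependent constant times $\min\{1,(s-t)^{-\alpha-1}\}$. The first integral is $O(\tau-t)$. The second tends to zero by dominated convergence, since $s-t\ge s-\tau$. This proves (K3).

Finally, choose a nonzero $f\in C_c^\infty(\X)$ with $0\le f\le k_1$, and put $F=\int_0^\infty e^{-2t}\Pi_tf\,\dd t$. By Step 1, $F$ is positive, bounded and continuous. By \eqref{kt}, $F\le\int_0^\infty k_{1+t}\,\dd t\le K_0$. Equation \eqref{weak} gives $LF=2F-f$ in the sense of distributions, so $F$ is smooth by H\"ormander's theorem.
\end{proof}

\end{document}
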